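\documentclass[english,10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

\begin{document}
\title{On the Universal Consistency of Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
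\maketitle

\begin{abstract}
Kernel ridge regression, support vector machines and kernel logistic regression depend on a regularization parameter, which decreases with the sample size $n$. Many sufficient conditions on this decay are known, and recent work admits exponentially small parameters. This paper determines exactly how small the parameter may be.

For every continuous universal kernel on an infinite compact metric space and for the usual convex losses, the estimator approaches the optimal prediction in probability under every distribution if and only if the parameter tends to zero and the degrees of freedom are $o(n)$ under every design measure. The second condition is necessary for arbitrary sequences of continuous kernels, so that benign overfitting is never distribution-free. For translation invariant kernels on the unit cube, it reduces to $\N(\lambda_n)=o(n)$, where $\N$ is the effective dimension under the uniform measure.

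\medskip
\noindent\textbf{Keywords:} statistical learning $\cdot$ kernel methods $\cdot$ universal consistency $\cdot$ degrees of freedom $\cdot$ benign overfitting
\end{abstract}

\section{Introduction}

Kernel methods fit a function to observations $(X_1,Y_1),\dots,(X_n,Y_n)$ by minimizing
\begin{equation}\label{eq:obj}
J_n(f)\coloneqq\frac1n\sum_{i=1}^n\ell\bigl(Y_i,f(X_i)\bigr)+\lambda_n\|f\|_{k}^2
\end{equation}
in the reproducing kernel Hilbert space of a kernel $k$. Their basic theoretical justification is universal consistency: the minimizer approaches the best possible prediction, whichever distribution generates the data.

This property depends on the regularization parameter $\lambda_n$. The classical theorems require it to decay slowly, typically more slowly than $1/n$. Dommel and Pichler \cite{DP} question this restriction. For the Gaussian kernel on $[0,1]^d$ and design densities bounded from above and below, their concentration bounds admit parameters as small as $\exp(-n^{1/(2d+1)})$. This raises the question of where the admissible range ends, and which property of the kernel decides it.

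We answer this question for all continuous kernels, with consistency understood as convergence of the predictions in probability. Let $K=(k(X_i,X_j))_{i,j=1}^n$ be the kernel matrix. For a universal kernel, the method is universally consistent if and only if $\lambda_n\to0$ and
\begin{equation}\label{eq:crit}
\frac1n\E\tr\bigl(K(K+n\lambda_nI)^{-1}\bigr)\to0\qquad\text{for every design measure.}
\end{equation}
The trace is known as the degrees of freedom. The criterion is the same for the squared, absolute, hinge and logistic loss, and it contains no logarithmic factor. It remains necessary if the kernel changes with $n$ in an arbitrary deterministic way.

The substance of the result is the necessity of \eqref{eq:crit}. For a single design measure the condition is not necessary, as there are kernel estimators which interpolate noisy data and are consistent nonetheless. The proof therefore has to move between designs. It builds on a discrete version of the minimal weight problem of \cite{DP}, whose value measures how well a point evaluation is approximated from a sample. Baire's theorem and a resampling argument show that, under universal consistency, this value becomes small once the sample is enlarged by a constant factor. With this property, an estimator cannot be accurate at new points and follow the noise at the sample points.

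For translation invariant kernels we show that the uniform measure is the only design to be checked. The criterion then reads $\N(\lambda_n)=o(n)$, which gives the exact range of regularization parameters for the Mat\'ern, the Gaussian and related kernels. A further consequence is that minimum norm interpolation is inconsistent for a generic design measure, however the continuous kernels are chosen.

\paragraph{Related literature.}
Stone \cite{Stone} gives necessary and sufficient conditions for the universal consistency of local averaging estimators with probability weights. Kernel methods are not of this form, since their weights are signed or they are not linear at all. Their universal consistency is due to Steinwart \cite{St02,St05} and Zhang \cite{Zhang}, see also \cite{CS07,SC08,Koehler}. These works provide sufficient conditions. The effective dimension governs the convergence rates in \cite{CDV,FS}, under assumptions on the distribution. Dommel \cite{Dommel} extends the small parameters of \cite{DP} to further smooth radial kernels, and Dommel and Lakshmanan \cite{DL} derive rates from them. Janz, Akhavan and Tsybakov \cite{JAT} determine the order of the largest degrees of freedom for several classes of kernels, and we employ their rates in our examples.

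That truncation allows a dimension close to $n$ is known for least squares estimators, cf.\ Gy\"orfi et al.\ \cite{GKKW} and Mourtada et al.\ \cite{MVZ}. Our proof of sufficiency follows the covering approach of \cite{GKKW}.

Negative results are available for particular kernels. Rakhlin and Zhai \cite{RZ} and Buchholz \cite{Buchholz} prove the inconsistency of interpolation with Laplace and Sobolev kernels. Haas et al.\ \cite{Haas} show that the expected excess risk does not vanish for Sobolev kernels of order $s$ on the sphere if $\lambda_n=\mathcal O(n^{-2s/d})$. They also construct ``spiky-smooth'' kernels, which overfit benignly (cf.\ \cite{BLLT}) for a large class of designs. Baire's theorem was used to exhibit inconsistency by Freedman \cite{Freedman} in Bayesian statistics. We are not aware of an earlier necessary and sufficient condition for general kernels.

\paragraph{Outline of the paper.}
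Section~\ref{sec:df} introduces the setting and relates the degrees of freedom to the training error. Section~\ref{sec:over} proves that \eqref{eq:crit} is necessary. Section~\ref{sec:main} contains the characterization and its consequences, and Section~\ref{sec:sum} summarizes. The appendices provide the deferred proofs.

\section{The degrees of freedom}\label{sec:df}

This section fixes the estimator and the notion of consistency. We then express the degrees of freedom by a minimal weight problem and describe their effect on the training error.

\subsection{Setting}

Let $\X$ be a compact metric space. For a closed set $F\subset\X$, the space $\mathcal P(F)$ of Borel probability measures on $F$ carries the weak topology, in which it is compact and metrizable. The responses lie in a closed set $\Y$ with $\{-1,1\}\subset\Y\subset[-1,1]$. The pairs $(X,Y),(X_1,Y_1),\dots$ are independent with a common law $\rho$, and the law $P$ of $X$ is the \emph{design measure}. We write $\bX=(X_1,\dots,X_n)$ and $\bY=(Y_1,\dots,Y_n)^\top$, and $|\cdot|$ for the Euclidean norm.

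The loss $\ell\colon\Y\times\mathbb R\to[0,\infty)$ is continuous, and convex in its second argument. We assume that $\ell(1,t)=\phi(t)$ and $\ell(-1,t)=\phi(-t)$, where
\begin{equation}\label{eq:loss}
\phi(t)\le\phi(0)-bt+Ct^2,\qquad t\in\mathbb R,
\end{equation}
for some $b>0$ and $C\ge1$. By convexity, this implies $\phi'(0)=-b$ and $\phi(t)\ge\phi(0)-bt$. Examples are $(y-t)^2$ and $|y-t|$ with $\Y=[-1,1]$, as well as $(1-yt)_+$, $(1-yt)_+^2$ and $\ln(1+e^{-yt})$ with $\Y=\{-1,1\}$.

All kernels are continuous and positive semidefinite. Given deterministic sequences of kernels $k_n$ and parameters $\lambda_n>0$, the estimator $\hat f_n$ is the minimizer of \eqref{eq:obj} with $k=k_n$. It is convenient to rescale the kernel to
\[
G_n\coloneqq\frac{k_n}{n\lambda_n},\qquad\text{so that}\qquad\lambda_n\|f\|_{k_n}^2=\frac1n\|f\|_{G_n}^2 .
\]
Comparison with $f=0$ gives
\begin{equation}\label{eq:ball}
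\|\hat f_n\|_{G_n}^2\le L_0n,\qquad L_0\coloneqq\max_{y\in\Y}\ell(y,0).
\end{equation}

Let $R(f)\coloneqq\int\ell(y,f(x))\,d\rho$ be the risk and $R_n(f)$ the empirical risk. The infimum of $R$ over all measurable functions is $R^*$, and $R_B^*$ is the infimum over those bounded by $B$. With the truncation $T_Bt\coloneqq\max\{-B,\min\{t,B\}\}$ we set
\[
\mathcal E_B(f)\coloneqq R(T_Bf)-R_B^* .
\]
The method is \emph{consistent} for $\rho$ if $\mathcal E_B(\hat f_n)\to0$ in probability for every $B>0$. It is \emph{universally consistent} if this holds for every $\rho$.

\begin{rem}\label{rem:cons}
The truncation prevents a set of vanishing probability from dominating the risk. If the conditional risk $t\mapsto\E(\ell(Y,t)\mid X=x)$ has a unique minimizer $f^*(x)$ for almost every $x$, then consistency means that $\hat f_n(X)\to f^*(X)$ in probability. For the squared loss, $f^*$ is the regression function $f_0(x)=\E(Y\mid X=x)$. For the hinge loss it is the Bayes classifier, wherever $0<|f_0|<1$.

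Convergence of the untruncated risk $R(\hat f_n)$ to $R^*$ implies consistency by Lemma~\ref{lem:trunc}, so that our necessary conditions apply to that notion as well. For binary responses, the conditional risk has the derivative $-bf_0(x)$ at $t=0$. Hence consistency implies that the misclassification probability of $\sign\hat f_n$ tends to the Bayes error.
\end{rem}

\subsection{The minimal weight problem}

For a positive semidefinite matrix or trace class operator $A$ put $\df(A)\coloneqq\tr\bigl(A(A+I)^{-1}\bigr)$. This function is monotone and concave, and it is bounded by the rank and by the trace of $A$. It is subadditive as well, since $(A+A'+I)^{-1}\preccurlyeq(A+I)^{-1}$ for positive semidefinite $A'$.

Let $G$ be a kernel with Hilbert space $\mathcal H_G$, and $G_x\coloneqq G(x,\cdot)$. For a finite family $\bz=(z_1,\dots,z_m)$ of points, possibly with repetitions, $G[\bz]$ is the Gram matrix and $\bz_{-j}$ the family without $z_j$. Define
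\[
A_\bz\coloneqq I+\sum_{j=1}^mG_{z_j}\otimes G_{z_j},\qquad G^\bz(x,x')\coloneqq\langle G_x,A_\bz^{-1}G_{x'}\rangle_G .
\]
Then $G^\bz$ is the reproducing kernel of $\mathcal H_G$ for the norm
\begin{equation}\label{eq:condnorm}
\|f\|_{G^\bz}^2=\langle f,A_\bz f\rangle_G=\|f\|_G^2+\sum_{j=1}^mf(z_j)^2 .
\end{equation}
Its diagonal is the posterior variance of Gaussian process regression,
\[
v(x\mid\bz)\coloneqq G^\bz(x,x)=\min_{w\in\mathbb R^m}|w|^2+\Bigl\|G_x-\sum_{j=1}^mw_jG_{z_j}\Bigr\|_G^2 .
\]
The minimum is the discrete form of the weight function problem in \cite{DP,Dommel}. We mostly work with the \emph{leverage}
\begin{equation}\label{eq:lev}
h(x\mid\bz)\coloneqq\frac{v(x\mid\bz)}{1+v(x\mid\bz)}=\bigl\langle G_x,(A_\bz+G_x\otimes G_x)^{-1}G_x\bigr\rangle_G\in[0,1),
\end{equation}
where the identity is the Sherman--Morrison formula. The following properties are elementary.

\begin{lem}[Properties of the leverage]\label{lem:basic}
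Let $\bx$ and $\bz$ be finite families of points.
\begin{enumerate}
\item[(i)] It holds that $\df(G[\bx])=\sum_ih(x_i\mid\bx_{-i})$. This number does not decrease when points are added to~$\bx$.
\item[(ii)] The leverage $h(x\mid\bz)$ is a non-increasing and convex function of the multiplicities of the points in~$\bz$.
\item[(iii)] If $\bz'$ results from $\bz$ by deleting $m$ points, then $G^{\bz'}-G^\bz$ is a kernel of rank at most $m$, and
\[
\df\bigl(G^{\bz'}[\bx]\bigr)\le m+\sum_ih(x_i\mid\bz).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:lev}, the sum in (i) equals $\tr\bigl((A_\bx-I)A_\bx^{-1}\bigr)=\df(A_\bx-I)$, and $A_\bx-I$ has the same nonzero eigenvalues as $G[\bx]$. Assertion (ii) follows from \eqref{eq:lev}, as the inverse is non-increasing and convex on positive definite operators. For (iii), the operator $A_{\bz'}^{-1}-A_\bz^{-1}=A_{\bz'}^{-1}(A_\bz-A_{\bz'})A_\bz^{-1}$ is positive semidefinite with rank at most $m$. Subadditivity gives $\df(G^{\bz'}[\bx])\le m+\df(G^\bz[\bx])$. By (i) and (ii) for the kernel $G^\bz$, the last term is at most $\sum_iG^\bz(x_i,x_i)/(1+G^\bz(x_i,x_i))$.
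\end{proof}

We write $h_n$ and $v_n$ for the quantities belonging to $G_n$. For independent $X,Z_1,Z_2,\dots\sim P$ define
\[
\Delta_{n,m}(P)\coloneqq\E h_n(X\mid Z_1,\dots,Z_m),\qquad\Delta_n(P)\coloneqq\Delta_{n,n-1}(P).
\]
Let $H_n\coloneqq G_n[\bX](G_n[\bX]+I)^{-1}=K(K+n\lambda_nI)^{-1}$ be the hat matrix. By Lemma~\ref{lem:basic}(i) we have that $\Delta_n(P)=\frac1n\E\tr H_n$. The criterion \eqref{eq:crit} thus states that $\Delta_n(P)\to0$ for every $P\in\mathcal P(\X)$.

\subsection{Estimates for the training error}

Small degrees of freedom entail a uniform law of large numbers for truncated functions. We state it for unions of several classes, which Section~\ref{sec:over} requires.

\begin{prop}[Uniform law of large numbers]\label{prop:ulln}
Let $B,r,\varepsilon>0$, and let $\psi\colon\Y\times[-B,B]\to\mathbb R$ be continuous and uniformly Lipschitz in its second argument. There is a constant $c$, depending only on $B,r,\varepsilon$ and $\psi$, with the following property. If $\Gamma_1,\dots,\Gamma_N$ are kernels and each $\F_j\subset\mathcal H_{\Gamma_j}$ has diameter at most $\sqrt{rn}$, then, for every $\rho$,
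\[
\E\sup_{f\in\bigcup_j\F_j}\Bigl|\frac1n\sum_{i=1}^n\psi\bigl(Y_i,T_Bf(X_i)\bigr)-\int\psi\bigl(y,T_Bf(x)\bigr)d\rho\Bigr|
\le\varepsilon+c\sqrt{\frac{1+\ln N+\E\max_j\df(\Gamma_j[\bX])}{n}} .
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:ulln}.
\end{proof}

The loss is an admissible choice for $\psi$, since it is convex and bounded on $\Y\times[-B-1,B+1]$. Applying the proposition to the ball \eqref{eq:ball}, we find that $\Delta_n(P)\to0$ implies
\begin{equation}\label{eq:Sn}
S_n(B)\coloneqq\sup_{\|f\|_{G_n}^2\le L_0n}\bigl|R_n(T_Bf)-R(T_Bf)\bigr|\to0\qquad\text{in mean and almost surely.}
\end{equation}
For the almost sure convergence, note that changing one observation alters $S_n(B)$ by $\mathcal O(1/n)$, and apply McDiarmid's inequality and the Borel--Cantelli lemma.

Large degrees of freedom, on the other hand, force the estimator to fit noise.

\begin{prop}[Fitting the noise]\label{prop:fit}
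If all responses are $\pm1$, then
\[
J_n(\hat f_n)\le\phi(0)-\frac{b^2}{4C}\cdot\frac{\bY^\top H_n\bY}{n}.
\]
\end{prop}

\begin{proof}
Let $u\coloneqq\sum_i\beta_iG_n(X_i,\cdot)$ with $\beta=(G_n[\bX]+I)^{-1}\bY$, and $q\coloneqq\bY^\top H_n\bY/n$. The values of $u$ at the sample are $H_n\bY$, so that
\[
\sum_iY_iu(X_i)=nq=\sum_iu(X_i)^2+\|u\|_{G_n}^2 .
\]
From \eqref{eq:loss} and $C\ge1$ we get $J_n(\tau u)\le\phi(0)-b\tau q+C\tau^2q$. The choice $\tau=b/(2C)$ gives the assertion.
\end{proof}

\section{Overfitting under varying designs}\label{sec:over}

This section shows that universal consistency implies \eqref{eq:crit}. No assumption is made on the sequences $k_n$ and $\lambda_n$. The responses will be pure noise throughout, and only the design measure varies.

\subsection{Pure label noise}

For $\delta\in[0,\frac12]$, let $Y\in\{-1,1\}$ be independent of $X\sim P$ with $\E Y=\delta$. The conditional risk is
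\[
c_\delta(t)=\tfrac{1+\delta}2\phi(t)+\tfrac{1-\delta}2\phi(-t).
\]
It satisfies $c_\delta(t)\ge\frac14(\phi(0)+b|t|)$ and $c_\delta(t)\ge\phi(0)-b\delta t$. Hence minimizers exist, and each minimizer $a$ satisfies
\begin{equation}\label{eq:a}
|a|\le B_0\coloneqq\frac{3\phi(0)}b,\qquad c_\delta(a)\ge(1-3\delta)\phi(0).
\end{equation}
We call $\delta$ \emph{regular} if $c_\delta$ has only one minimizer, denoted $a_\delta$.

All but countably many $\delta$ are regular. Indeed, if $c_\delta$ and $c_{\delta'}$ with $\delta\ne\delta'$ were constant on a common interval, then $\phi(t)$ and $\phi(-t)$ would both be constant there. This is impossible, as $\phi$ is strictly decreasing on $(-\infty,0]$. The intervals of minimizers therefore have disjoint interiors. For the squared loss, $\delta=0$ is regular with $a_0=0$.

For regular $\delta$ put $\psi_\delta(t)\coloneqq\min\{|t-a_\delta|,1\}$. We measure the error of the estimator at a new point and at the sample points by
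\[
D_n^\delta(P)\coloneqq\E\psi_\delta\bigl(\hat f_n(X)\bigr),\qquad
\hat D_n^\delta(P)\coloneqq\E\frac1n\sum_{i=1}^n\psi_\delta\bigl(\hat f_n(X_i)\bigr).
\]
For $B=|a_\delta|+1$ we have that $\psi_\delta=\psi_\delta\circ T_B$, and $\mathcal E_B(\hat f_n)\to0$ implies $D_n^\delta(P)\to0$. A universally consistent method thus has the following property:
\begin{equation}\label{eq:H}
\text{for every $\delta_0>0$ there is a regular $\delta\in[0,\delta_0)$ with $D_n^\delta(Q)\to0$ for all $Q\in\mathcal P(\X)$.}
\end{equation}
Nothing else will be used. The error at the sample points controls the degrees of freedom directly.

\begin{lem}\label{lem:insample}
There is a constant $c_\ell$, depending only on the loss, such that
\[
\Delta_n(P)\le c_\ell\bigl(\hat D_n^\delta(P)+\delta\bigr)
\]
for every $n$, every $P$ and every regular $\delta$.
\end{lem}

\begin{proof}
Let $L$ bound the values and the Lipschitz constant of $\phi$ on $[-B_0-1,B_0+1]$. As $\phi\ge0$, it holds that $\phi(yt)\ge\phi(ya_\delta)-L\psi_\delta(t)$ for $y=\pm1$ and all $t$. With \eqref{eq:a} it follows that
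\[
\E J_n(\hat f_n)\ge(1-3\delta)\phi(0)-L\hat D_n^\delta(P).
\]
Further, $\E(\bY^\top H_n\bY\mid\bX)=(1-\delta^2)\tr H_n+\delta^2\mathbf 1^\top H_n\mathbf 1\ge\frac34\tr H_n$. Proposition~\ref{prop:fit} therefore gives $\E J_n(\hat f_n)\le\phi(0)-\frac{3b^2}{16C}\Delta_n(P)$. The assertion follows by combining both bounds.
\end{proof}

It remains to pass from $D_n^\delta$ to $\hat D_n^\delta$. Benign overfitting is precisely the failure of this step for a single design.

\subsection{Resampling and category}

The two errors are comparable if the design is itself an empirical measure of $n$ points, because a new point then often coincides with a sample point. Such designs retain a fixed share of the degrees of freedom, and they approximate every other design. A bound on $D_n^\delta$, which is uniform on an open set, thus bounds the degrees of freedom.

\begin{lem}[Resampling]\label{lem:boot}
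Let $F\subset\X$ be closed, $\mathcal V\subset\mathcal P(F)$ open and $\delta$ regular. If $D_n^\delta(Q)\le\eta$ for all $Q\in\mathcal V$ and all $n\ge n_0$, then
\[
\limsup_{n\to\infty}\Delta_n(Q)\le e\,c_\ell\bigl(\sqrt{2\eta}+\delta\bigr)\qquad\text{for every }Q\in\mathcal V.
\]
\end{lem}

\begin{proof}
Fix $\bz=(z_1,\dots,z_n)\in F^n$ with $n\ge2$, and let $Q_\bz$ be its empirical measure. A sample from $Q_\bz$ has the form $X_i=z_{I_i}$ with independent uniform indices $I_1,\dots,I_n$. The multiplicity $N_j$ of the index $j$ is binomial with $\E N_j^2\le2$. By the Cauchy--Schwarz inequality and $\psi_\delta^2\le\psi_\delta$,
\begin{equation}\label{eq:boot1}
\hat D_n^\delta(Q_\bz)=\frac1n\sum_{j=1}^n\E N_j\psi_\delta\bigl(\hat f_n(z_j)\bigr)\le\sqrt{2D_n^\delta(Q_\bz)} .
\end{equation}

The event $\{I_1=j,\ N_j=1\}$ has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Conditionally on it, each of the other $n-1$ indices occurs once on average among $I_2,\dots,I_n$. By Lemma~\ref{lem:basic}(ii) and Jensen's inequality, the conditional expectation of $h_n(X_1\mid X_2,\dots,X_n)$ is then at least $h_n(z_j\mid\bz_{-j})$. Summing over $j$ and using Lemma~\ref{lem:basic}(i), we get that
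\begin{equation}\label{eq:boot2}
\Delta_n(Q_\bz)\ge\frac{\df(G_n[\bz])}{en}.
\end{equation}

If $Q_\bz\in\mathcal V$ and $n\ge n_0$, then \eqref{eq:boot1}, \eqref{eq:boot2} and Lemma~\ref{lem:insample} give $\frac1n\df(G_n[\bz])\le e\,c_\ell(\sqrt{2\eta}+\delta)$. Now let $\bz$ be an independent sample from $Q\in\mathcal V$. Its empirical measure converges weakly to $Q$ almost surely, so it belongs to $\mathcal V$ with probability tending to one. As $\frac1n\df(G_n[\bz])\le1$, the assertion follows by taking expectations.
\end{proof}

Baire's theorem provides such an open set, but gives no control over its location. The next proof chooses $F$ so that every open subset of $\mathcal P(F)$ carries information about a prescribed design $P$. The price is an enlarged sample.

\begin{prop}[Leverage under oversampling]\label{prop:screen}
Assume \eqref{eq:H}. Then every design $P$ satisfies
\begin{equation}\label{eq:screen}
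\lim_{s\to\infty}\limsup_{n\to\infty}\Delta_{n,sn}(P)=0 .
\end{equation}
\end{prop}

\begin{proof}
The quantity $\Delta_{n,sn}(P)$ is non-increasing in $s\in\mathbb N$. If \eqref{eq:screen} fails, there are thus $\varepsilon>0$ and $n_1<n_2<\dots$ such that the functions
\[
g_s(x)\coloneqq\E h_{n_s}(x\mid Z_1,\dots,Z_{sn_s})\in[0,1],\qquad Z_1,Z_2,\dots\sim P,
\]
satisfy $\int g_s\,dP\ge2\varepsilon$ for all $s$. Along a subsequence they converge weakly in $L^2(P)$ to a function $g$. The set $A\coloneqq\{g\ge2\varepsilon\}$ has positive probability. Let $F$ be the support of $P(\,\cdot\mid A)$.

By \eqref{eq:H}, choose $\delta$ and $\eta>0$ with $e\,c_\ell(\sqrt{2\eta}+\delta)\le\varepsilon$ and $D_n^\delta(Q)\to0$ for all $Q$. We claim that $D_n^\delta$ is continuous on $\mathcal P(F)$. To see this, fix $n$ and the responses, and let $J$ and $J'$ be the objectives for two families of sample points, with minimizers $f$ and $f'$. Strong convexity gives
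\[
\lambda_n\|f-f'\|_{k_n}^2\le J(f')-J(f)\le2\sup|J-J'|,
\]
where the supremum extends over the ball \eqref{eq:ball}. This ball is uniformly bounded and equicontinuous. Hence $\hat f_n(x)$ is jointly continuous in $x$ and the sample points. It follows that $D_n^\delta(Q)$ is the integral of a continuous function with respect to $Q^{\otimes(n+1)}$, which proves the claim.

The sets $\{Q\colon D_n^\delta(Q)\le\eta\text{ for all }n\ge n_0\}$, $n_0\in\mathbb N$, are therefore closed, and they cover $\mathcal P(F)$. By Baire's theorem, one of them contains a nonempty open set $\mathcal V$. Lemma~\ref{lem:boot} yields
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}\Delta_n(Q)\le\varepsilon\qquad\text{for all }Q\in\mathcal V .
\end{equation}

Consider the probability measures $dQ=q\,dP$ with a bounded density $q$ vanishing outside $A$. They form a convex subset of $\mathcal P(F)$. They approximate the Dirac measure at every $x\in F$, by conditioning $P$ on the intersection of $A$ with a small ball around $x$. Hence they are dense, and $\mathcal V$ contains such a measure $Q$, with $q\le M$, say.

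Accept each $Z_j$ independently with probability $q(Z_j)/M$. The accepted points are independent with law $Q$. Their number among $Z_1,\dots,Z_{sn_s}$ is binomial with mean $sn_s/M$, and so it is at least $n_s$ with probability tending to one as $s\to\infty$. Deleting points does not decrease the leverage, and hence
\[
\int g_s\,q\,dP\le\Delta_{n_s}(Q)+o(1).
\]
Along the subsequence, the left-hand side tends to $\int g\,q\,dP\ge2\varepsilon$. This contradicts \eqref{eq:small}.
\end{proof}

\subsection{From new points to sample points}

We now remove the oversampling. A consistent estimator is almost constant on most points of a large auxiliary sample. Under \eqref{eq:screen}, the functions with this property form a class to which the uniform law of large numbers applies.

\begin{prop}\label{prop:transfer}
Let $P$ satisfy \eqref{eq:screen} and let $\delta$ be regular. If $D_n^\delta(P)\to0$, then $\hat D_n^\delta(P)\to0$.
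\end{prop}

\begin{proof}
Fix $\varepsilon>0$, $s\in\mathbb N$ and $\eta\in(0,1)$. Let $\bZ=(Z_1,\dots,Z_{sn})$ be a sample from $P$, independent of the data. For each $E\subset\{1,\dots,sn\}$ with at most $\eta n$ elements, define
\[
\F_E\coloneqq\Bigl\{f\colon\|f\|_{G_n}^2\le L_0n,\ |f(Z_j)-a_\delta|\le s^{-1/2}\text{ for all }j\notin E\Bigr\}.
\]
There are at most $(es/\eta)^{\eta n}$ such sets $E$. By Markov's inequality, the expected number of indices $j$ with $|\hat f_n(Z_j)-a_\delta|>s^{-1/2}$ is at most $s^{3/2}nD_n^\delta(P)=o(n)$. In view of \eqref{eq:ball}, the estimator thus belongs to $\bigcup_E\F_E$ with probability tending to one.

Let $\Gamma_E\coloneqq G_n^{\bZ'}$ with $\bZ'=(Z_j)_{j\notin E}$. By \eqref{eq:condnorm}, any $f,g\in\F_E$ satisfy
\[
\|f-g\|_{\Gamma_E}^2\le4L_0n+sn\cdot\frac4s=rn,\qquad r\coloneqq4L_0+4 .
\]
It is essential that $r$ does not depend on $s$. By Lemma~\ref{lem:basic}(iii),
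\[
\max_E\df(\Gamma_E[\bX])\le\eta n+\sum_{i=1}^nh_n(X_i\mid\bZ),
\]
and the right-hand side has expectation $\eta n+n\Delta_{n,sn}(P)$.

Conditionally on $\bZ$, the classes $\F_E$ do not depend on the data. We apply Proposition~\ref{prop:ulln} with $\psi=\psi_\delta$ and $B=|a_\delta|+1$, and then average over $\bZ$ with Jensen's inequality. (The supremum is upper semicontinuous in $\bZ$ and the data, and hence measurable, as the ball \eqref{eq:ball} is compact in $C(\X)$.) Since $0\le\psi_\delta\le1$, it follows that
\[
\hat D_n^\delta(P)\le D_n^\delta(P)+o(1)+\varepsilon+c\sqrt{\frac1n+\eta\ln\frac{es}\eta+\eta+\Delta_{n,sn}(P)},
\]
where $c$ does not depend on $n$, $\eta$ or $s$. Letting $n\to\infty$, $\eta\to0$, $s\to\infty$ and $\varepsilon\to0$, in this order, gives the assertion.
\end{proof}

The three steps combine to the necessity of the criterion.

\begin{thm}[Necessity]\label{thm:nec}
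If \eqref{eq:H} holds, and in particular if the method is universally consistent, then $\Delta_n(P)\to0$ for every design $P$.
\end{thm}

\begin{proof}
By Propositions~\ref{prop:screen} and~\ref{prop:transfer}, it holds that $\hat D_n^\delta(P)\to0$ for each $\delta$ provided by \eqref{eq:H}. Lemma~\ref{lem:insample} gives $\limsup_n\Delta_n(P)\le c_\ell\delta_0$, and $\delta_0>0$ is arbitrary.
\end{proof}

\section{Main results}\label{sec:main}

This section states the characterization of universal consistency. We then evaluate the criterion for translation invariant kernels and add three results, which are specific to the squared loss.

\subsection{Universal consistency}

The sequence $(k_n,\lambda_n)$ is \emph{approximating} if for every $g\in C(\X)$ there are $f_n\in\mathcal H_{k_n}$ with $\|f_n-g\|_\infty\to0$ and $\lambda_n\|f_n\|_{k_n}^2\to0$. This is the case if $\lambda_n\to0$ and $k_n=k$ is \emph{universal}, that is, if $\mathcal H_k$ is dense in $C(\X)$.

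\begin{thm}[Characterization of universal consistency]\label{thm:main}
For an approximating sequence $(k_n,\lambda_n)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The method is universally consistent.
\item[(ii)] For every $\rho$ and every $B>0$, it holds that $\mathcal E_B(\hat f_n)\to0$ almost surely.
\item[(iii)] For every $\rho$, the training error $R_n(\hat f_n)$ converges to $R^*$ in probability.
\item[(iv)] For every design $P$, it holds that $\frac1n\E\tr\bigl(K(K+n\lambda_nI)^{-1}\bigr)\to0$.
\end{enumerate}
If $\X$ is infinite and $k_n=k$ is a fixed universal kernel, then the method is universally consistent if and only if $\lambda_n\to0$ and (iv) holds.
\end{thm}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iv) by Theorem~\ref{thm:nec}.

To see that (iii) implies (iv), take pure label noise with $\delta=0$, for which $R^*=\phi(0)$. By Proposition~\ref{prop:fit} and $R_n\le J_n$, the variable $\bY^\top H_n\bY/n\in[0,1]$ tends to zero in probability. Its expectation is $\Delta_n(P)$.

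Assume (iv) and fix $\rho$. All limits below hold almost surely. For $g\in C(\X)$ and an approximating sequence $f_n$, we have that $J_n(\hat f_n)\le J_n(f_n)\to R(g)$. Every bounded measurable function is the almost sure limit of uniformly bounded continuous functions, and $R_B^*\to R^*$ as $B\to\infty$ by Lemma~\ref{lem:trunc}. Hence
\[
\limsup_{n\to\infty}R_n(\hat f_n)\le R^* .
\]
With the function $\omega_B$ from Lemma~\ref{lem:trunc}, we further have that
\begin{equation}\label{eq:chain}
R^*\le R_B^*\le R(T_B\hat f_n)\le R_n(\hat f_n)+\frac1n\sum_{i=1}^n\omega_B(Y_i)+S_n(B).
\end{equation}
Here $S_n(B)\to0$ by \eqref{eq:Sn}, and $\E\omega_B(Y)\to0$ as $B\to\infty$. Thus $\liminf_nR_n(\hat f_n)\ge R^*$, which proves (iii). Moreover, \eqref{eq:chain} gives $\limsup_n\mathcal E_B(\hat f_n)\le\E\omega_B(Y)$ for all $B\in\mathbb N$. As $\mathcal E_B$ is non-decreasing in $B$, this proves (ii).

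For the last assertion it remains to show that $\lambda_n\to0$ is necessary. If $\lambda_n\ge\lambda>0$ along a subsequence, then $\|\hat f_n\|_k^2\le L_0/\lambda$ there. Fix a regular $\delta>0$, so that $a_\delta>0$. As $\X$ is infinite and compact, there are $x\ne x'$ with $\|k_x-k_{x'}\|_k\sqrt{L_0/\lambda}<a_\delta$, and hence $|\hat f_n(x)-\hat f_n(x')|<a_\delta$. Give both points the mass $\frac12$, and let the binary response have mean $\delta$ at $x$ and $-\delta$ at $x'$. Consistency requires $\hat f_n(x)\to a_\delta$ and $\hat f_n(x')\to-a_\delta$ in probability, a contradiction.
\end{proof}

\begin{rem}
Condition (iv) does not involve the loss. Kernel ridge regression, the support vector machine and kernel logistic regression are therefore universally consistent for the same approximating sequences. By (iii), none of them can be universally consistent if its training error stays below the optimal risk by a fixed amount for even one distribution.
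\end{rem}

\subsection{Translation invariant kernels}

Let $\X=[0,1]^d$ with the uniform measure $\mathcal U$, and let $k_n$ be the restriction of a translation invariant kernel on $\mathbb R^d$. This includes radial kernels with arbitrary bandwidths. Denote by $\mu_{n,j}$ the eigenvalues of the integral operator of $k_n$ on $L^2(\mathcal U)$, and by
\[
\N_n(\lambda)\coloneqq\sum_{j=1}^\infty\frac{\mu_{n,j}}{\mu_{n,j}+\lambda}
\]
the effective dimension. For a fixed kernel we write $\N(\lambda)$. This single function decides the criterion for all designs.

\begin{prop}[Reduction to the uniform design]\label{prop:stat}
For translation invariant kernels, the following are equivalent:
\[
\text{(a) }\Delta_n(\mathcal U)\to0,\qquad
\text{(b) }\max_{\bx\in\X^n}\df(G_n[\bx])=o(n),\qquad
\text{(c) }\N_n(\lambda_n)=o(n).
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\begin{thm}[Admissible regularization parameters]\label{thm:stat}
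An approximating sequence of translation invariant kernels on $[0,1]^d$ yields a universally consistent method if and only if $\N_n(\lambda_n)=o(n)$. For a fixed universal translation invariant kernel, the method is universally consistent if and only if
\begin{equation}\label{eq:range}
\lambda_n\to0\qquad\text{and}\qquad\frac{\N(\lambda_n)}n\to0 .
\end{equation}
\end{thm}

\begin{proof}
Condition (iv) of Theorem~\ref{thm:main} implies (a) and follows from (b). By Proposition~\ref{prop:stat} it is equivalent to (c).
\end{proof}

Explicit ranges follow from \cite[Table~1]{JAT}. That reference shows that the maximum of $\df(k[\bx]/(m\lambda))$ over $\bx\in\X^m$ has the order given in the middle column below, uniformly for small $\lambda$ and $m\ge1/\lambda$. This maximum is at most $2^d\N(\lambda)$ by \eqref{eq:shift} in the appendix. Its lower limit for $m\to\infty$ is at least $\N(\lambda)$, as equidistributed points show. The middle column thus is the order of $\N(\lambda)$. All these kernels are universal, and the last column is the second condition in \eqref{eq:range}.

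\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
order of the spectral density & order of $\N(\lambda)$ & necessary and sufficient\\
\hline
$(1+|\xi|)^{-r}$, $r>d$ (Mat\'ern, Laplace) & $\lambda^{-d/r}$ & $n^{r/d}\lambda_n\to\infty$\\
$\exp(-\tau|\xi|^\gamma)$, $0<\gamma\le1$ & $(\ln\lambda^{-1})^{d/\gamma}$ & $\ln\lambda_n^{-1}=o(n^{\gamma/d})$\\
$\exp(-\tau|\xi|^\gamma)$, $\gamma>1$ (Gaussian: $\gamma=2$) & $(\ln\lambda^{-1}/\ln\ln\lambda^{-1})^d$ & $\ln\lambda_n^{-1}=o(n^{1/d}\ln n)$\\
\hline
\end{tabular}
\end{center}

\begin{rem}
The concentration inequalities in \cite{DP,Dommel} require $n$ to exceed $\N_\infty(\lambda_n)$ by a logarithmic factor, where $\N_\infty\ge\N$ denotes the maximal marginal degrees of freedom. For consistency, neither $\N_\infty$, nor the logarithm, nor a design density is needed.

For general kernels, however, the degrees of freedom cannot be replaced by the effective dimension. If $\X$ is countably infinite, then the expected number of distinct sample points is $o(n)$ under every design. Condition (iv) then holds for all $\lambda_n>0$, although the effective dimension may grow arbitrarily fast.
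\end{rem}

\subsection{Least squares, classification and interpolation}

Let $\X$ be a compact metric space again, and consider the squared loss with $\Y=[-1,1]$. Here the hypothesis of an approximating sequence can be dropped. The result is a counterpart of Stone's theorem, which involves the hat matrix only. We write $g(\bX)$ for the vector of the values $g(X_i)$.

\begin{thm}[Kernel ridge regression]\label{thm:krr}
Let $k_n$ and $\lambda_n>0$ be arbitrary. Then $\E\|T_1\hat f_n-f_0\|_{L^2(P)}^2\to0$ for every $\rho$ if and only if
\begin{equation}\label{eq:stone}
\frac1n\E\tr H_n\to0\qquad\text{and}\qquad\frac1n\E\,g(\bX)^\top(I-H_n)\,g(\bX)\to0
\end{equation}
for every design $P$ and every $g\in C(\X)$.
\end{thm}

\begin{proof}
Assume \eqref{eq:stone}. Since $0\preccurlyeq I-H_n\preccurlyeq I$, the second condition extends to $g=f_0$ by density in $L^2(P)$. The optimal value of \eqref{eq:obj} is $\frac1n\bY^\top(I-H_n)\bY$, so that
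\[
\E J_n(\hat f_n)\le R^*+\frac1n\E f_0(\bX)^\top(I-H_n)f_0(\bX)=R^*+o(1).
\]
Truncation at $1$ does not increase the loss. With \eqref{eq:Sn} it follows that
\[
\E\|T_1\hat f_n-f_0\|_{L^2(P)}^2=\E R(T_1\hat f_n)-R^*\le\E J_n(\hat f_n)+\E S_n(1)-R^*\le o(1).
\]

Conversely, the convergence for every $\rho$ gives \eqref{eq:H} with $\delta=0$, and the first condition follows from Theorem~\ref{thm:nec}. For the second we may assume that $|g|\le\frac12$. Let $Y=g(X)$. The vector of residuals $u=(I-H_n)g(\bX)$ satisfies $|u|^2\le n$, and $m_i\coloneqq\min\{|u_i|,\frac12\}\le|T_1\hat f_n(X_i)-g(X_i)|$. By \eqref{eq:Sn} we have that $\frac1n\E\sum_im_i^2\to0$. As $|u_i|\le m_i(1+2|u_i|)$, the Cauchy--Schwarz inequality gives
\[
\frac1n\E\,g(\bX)^\top u\le\frac1n\E\sum_{i=1}^n|u_i|\le3\Bigl(\frac1n\E\sum_{i=1}^nm_i^2\Bigr)^{1/2}\to0 .\qedhere
\]
\end{proof}

The remaining results use that the estimator is linear. For the parameter $\lambda$ it holds that $\hat f_n(X)=\bY^\top w_n^\lambda$ with the weights
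\[
w_n^\lambda\coloneqq(K+n\lambda I)^{-1}\bigl(k_n(X_i,X)\bigr)_{i=1}^n .
\]
Under symmetric label noise, the conditional second moment of $\hat f_n(X)$ is $|w_n^{\lambda_n}|^2$, and thus
\begin{equation}\label{eq:Dw}
D_n^0(P)\le\E\min\bigl\{|w_n^{\lambda_n}|,1\bigr\}.
\end{equation}
Classification asks only for the correct sign of the estimator. This does not enlarge the admissible range.

\begin{thm}[Least squares classification]\label{thm:class}
Let $k$ be a universal kernel and $\lambda_n\to0$. The misclassification probability of $\sign\hat f_n$ tends to the Bayes error for every distribution on $\X\times\{-1,1\}$ if and only if \eqref{eq:crit} holds.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Remark~\ref{rem:cons}. For the converse fix a design $P$ and a function $g\in\mathcal H_k$ with $\frac14\le g\le\frac12$. Consider binary responses with $f_0=\theta g$, where $\theta\in(0,1]$. Convergence to the Bayes error implies that $\Prob(\hat f_n(X)<0)\to0$.

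We have that $\hat f_n(X)=\theta\hat g(X)+\xi$, where $\hat g$ is the estimator for the noiseless responses $g(X_i)$ and $\xi=(\bY-f_0(\bX))^\top w_n^{\lambda_n}$. Comparing $\hat g$ with $g$ in \eqref{eq:obj} shows that $\|\hat g\|_k\le\|g\|_k$. Hence $|\hat g|\le M$ for a constant $M>0$ independent of $n$ and $\theta$. Lemma~\ref{lem:anti}, applied conditionally on $X$ and $\bX$, gives
\[
\Prob\bigl(|w_n^{\lambda_n}|\ge14\theta M\bigr)\le144\,\Prob\bigl(\hat f_n(X)<0\bigr)\to0 .
\]
The law of the weights does not depend on $\theta$, so that $|w_n^{\lambda_n}|\to0$ in probability. By \eqref{eq:Dw}, the property \eqref{eq:H} holds with $\delta=0$, and Theorem~\ref{thm:nec} applies.
\end{proof}

We finally omit the regularization. The minimum norm interpolant has the weights $w_n^0$, which are defined with the pseudoinverse of $K$. In particular, it averages the responses at repeated points.

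\begin{thm}[Interpolation is generically inconsistent]\label{thm:interp}
Let $\X$ have no isolated points, and let $k_n$ be any sequence of continuous, strictly positive definite kernels. The designs, for which the minimum norm interpolant is consistent under symmetric label noise, form a meagre subset of $\mathcal P(\X)$.
\end{thm}

\begin{proof}
The vector $(k_n(X_i,X))_{i=1}^n$ lies in the range of $K$, and hence $|w_n^\lambda|$ increases to $|w_n^0|$ as $\lambda\downarrow0$. The function
\[
W_n(P)\coloneqq\E\min\{|w_n^0|,1\}=\sup_{\lambda>0}\E\min\{|w_n^\lambda|,1\}
\]
is therefore lower semicontinuous on $\mathcal P(\X)$. By Lemma~\ref{lem:anti}, consistency for the design $P$ implies $W_n(P)\to0$. Fix $\eta>0$ with $e\,c_\ell\sqrt{2\eta}<1$. It suffices to show that none of the closed sets $\{P\colon W_n(P)\le\eta\text{ for all }n\ge n_0\}$ has interior points.

Suppose that one of them contains a nonempty open set $\mathcal V$. The measures without atoms form a dense $G_\delta$-set in $\mathcal P(\X)$ (cf.\ \cite[Chapter~II]{Partha}), so $\mathcal V$ contains such a measure $Q$. Under $Q$, the matrix $K$ is almost surely invertible. We may thus choose $\lambda_n>0$ so small that $\Delta_n(Q)\to1$. For these parameters, \eqref{eq:Dw} gives $D_n^0\le W_n\le\eta$ on $\mathcal V$ for $n\ge n_0$. Lemma~\ref{lem:boot} yields $\limsup_n\Delta_n(Q)<1$, a contradiction.
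\end{proof}

In particular, the interpolant fails for some design without atoms. The consistency theorem of Haas et al.\ \cite{Haas} assumes that the mass of small balls decays polynomially in the radius. No choice of continuous, strictly positive definite kernels extends it to all designs without atoms.

\section{Summary}\label{sec:sum}

The degrees of freedom determine how small the regularization parameter of a kernel method may be. Given the approximation property, the method is universally consistent exactly if they are $o(n)$ under every design, independently of the loss. For translation invariant kernels this is the condition $\N(\lambda_n)=o(n)$. A method which violates the criterion may overfit benignly for many distributions, but it is inconsistent for another one.

The results concern deterministic choices of the kernel and the parameter. For the hinge loss, we prove necessity for the convergence of the decision function. Whether convergence of its sign alone forces the criterion for every kernel, as it does for least squares in Theorem~\ref{thm:class}, remains open.

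\appendix

\section{Uniform law of large numbers}\label{app:ulln}

This section proves Proposition~\ref{prop:ulln}. We use the following bound of Haussler \cite{Haussler}. A subset of $[-B,B]^n$ with pseudo-dimension at most $D$ is covered by at most $e(D+1)(4eB/\theta)^D$ balls of radius $\theta\in(0,B]$ in the metric $\frac1n\sum_i|u_i-u_i'|$. Recall that an affine subspace of dimension $D$ has pseudo-dimension $D$, and that applying a non-decreasing function to each coordinate does not increase the pseudo-dimension.

\begin{proof}[Proof of Proposition~\ref{prop:ulln}]
Let $L>0$ bound both $|\psi|$ and its Lipschitz constant, and set $\theta\coloneqq\min\{\varepsilon/(4L),B\}$. Fix the sample, a nonempty class $\F_j$ and an element $g\in\F_j$. Every $f\in\F_j$ satisfies
\[
f(\bX)=g(\bX)+\Gamma_j[\bX]^{1/2}u\qquad\text{for some }u\text{ with }|u|^2\le rn .
\]
Let $V$ be the span of the eigenvectors of $\Gamma_j[\bX]$ with eigenvalues above $\theta^2/r$. Its dimension satisfies
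\[
D_j\le\Bigl(1+\frac r{\theta^2}\Bigr)\df(\Gamma_j[\bX]).
\]
The Euclidean distance of $f(\bX)$ from $g(\bX)+V$ is at most $\theta\sqrt n$, so that the distance in the above metric is at most $\theta$. Truncation does not increase distances. We apply Haussler's bound to $T_B(g(\bX)+V)$ and take the union over $j$. All vectors $T_Bf(\bX)$ with $f\in\bigcup_j\F_j$ are then covered by $M$ balls of radius $2\theta$ with centers in $[-B,B]^n$, where
\[
\ln(2M)\le c'\Bigl(1+\ln N+\max_j\df(\Gamma_j[\bX])\Bigr)\eqqcolon\Lambda
\]
and $c'$ depends on $B$, $r$ and $\theta$ only.

Let $\sigma_i$ be independent random signs. By symmetrization and Massart's bound for finite classes, the expectation in the proposition is at most
\[
2\E\sup_f\Bigl|\frac1n\sum_{i=1}^n\sigma_i\psi\bigl(Y_i,T_Bf(X_i)\bigr)\Bigr|\le4L\theta+2L\E\sqrt{\frac{2\Lambda}n}.
\]
The assertion follows from Jensen's inequality.
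\end{proof}

\section{Translation invariance}\label{app:stat}

This section proves Proposition~\ref{prop:stat}. Splitting a kernel into a part of low rank and a part with small diagonal is also the approach of \cite{JAT}. We combine it with a random shift of the points.

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
We consider the kernels on all of $\mathbb R^d$ and set $M_n\coloneqq\max_{\bx\in\X^n}\df(G_n[\bx])$.

\emph{(a) implies (b).} For $1\le m\le n$, Lemma~\ref{lem:basic}(i) gives $m\Delta_{n,m-1}(\mathcal U)\le n\Delta_n(\mathcal U)$. Let $\bZ$ consist of $m-1$ independent uniform points in each of the $2^d$ unit cubes forming $[0,2]^d$, and let $\Theta\sim\mathcal U$ be independent of $\bZ$. For $x\in\X$, the point $x+\Theta$ lies in $[0,2]^d$ and has a density bounded by $1$. By Lemma~\ref{lem:basic}(ii) and translation invariance,
\[
\E h_n(x+\Theta\mid\bZ)\le2^d\Delta_{n,m-1}(\mathcal U)\le2^d\frac nm\Delta_n(\mathcal U).
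\]
Shifting all points of $\bx\in\X^n$ by $\Theta$ does not change the Gram matrix. Lemma~\ref{lem:basic}(iii), with all points of $\bZ$ deleted, thus yields
\[
\df(G_n[\bx])\le2^d(m-1)+\sum_{i=1}^n\E h_n(x_i+\Theta\mid\bZ)\le2^d\Bigl(m-1+\frac{n^2}m\Delta_n(\mathcal U)\Bigr).
\]
As $\Delta_n(\mathcal U)<1$, we may choose $m=\lfloor n\Delta_n(\mathcal U)^{1/2}\rfloor+1$. This gives $M_n\le2^{d+1}n\Delta_n(\mathcal U)^{1/2}$.

\emph{(b) implies (c).} Let $\varepsilon\in(0,1)$ and $m=\lceil\varepsilon n\rceil$. Choose $\bz\in\X^m$ to maximize $\det(I+G_n[\bz])$. For each $j$, this determinant equals
\[
\det(I+G_n[\bz_{-j}])\bigl(1+v_n(z_j\mid\bz_{-j})\bigr).
\]
Hence $h_n(x\mid\bz)\le h_n(x\mid\bz_{-j})\le h_n(z_j\mid\bz_{-j})$ for every $x\in\X$. Averaging over $j$ gives $h_n(x\mid\bz)\le M_n/m$, and thus $\sup_{x\in\X}v_n(x\mid\bz)\to0$.

The number $\N_n(\lambda_n)$ is the value of $\df$ at the integral operator of $nG_n$ on $L^2(\mathcal U)$. The kernel $G_n-G_n^\bz$ has rank at most $m$. By subadditivity,
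\[
\N_n(\lambda_n)\le m+n\int_\X v_n(x\mid\bz)\,dx=\varepsilon n+o(n),
\]
and $\varepsilon$ is arbitrary.

\emph{(c) implies (b).} Fix a translation invariant kernel $k$ and $\lambda>0$. For a finite measure $Q$ on $\mathbb R^d$ put $\Phi(Q)\coloneqq\df\bigl(\lambda^{-1}\int k_x\otimes k_x\,dQ(x)\bigr)$. This function is monotone, concave, subadditive and invariant under translations, and $\Phi(\mathcal U)=\N(\lambda)$. Let $Q$ be the empirical measure of $\bx\in\X^m$. The convolution $Q*\mathcal U$ is an average of translates of $Q$. It is dominated by the Lebesgue measure on $[0,2]^d$, which is the sum of $2^d$ translates of $\mathcal U$. By Jensen's inequality,
\begin{equation}\label{eq:shift}
\df\Bigl(\frac{k[\bx]}{m\lambda}\Bigr)=\Phi(Q)\le\Phi(Q*\mathcal U)\le2^d\N(\lambda).
\end{equation}
In particular $M_n\le2^d\N_n(\lambda_n)$, which completes the proof.
\end{proof}

\section{Auxiliary lemmata}\label{app:aux}

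The first lemma describes the effect of truncation on a convex loss. The second is a one-sided version of the Paley--Zygmund inequality.

\begin{lem}\label{lem:trunc}
Let $\omega_B(y)\coloneqq\min_{|t|\le B}\ell(y,t)-\inf_{t\in\mathbb R}\ell(y,t)$.
\begin{enumerate}
\item[(i)] It holds that $\ell(y,T_Bt)\le\ell(y,t)+\omega_B(y)$. Moreover, $\E\omega_B(Y)\to0$ and $R_B^*\to R^*$ as $B\to\infty$.
\item[(ii)] The excess $\mathcal E_B(f)$ is non-decreasing in $B$ and at most $R(f)-R^*$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t>B$. If $\ell(y,t)<\ell(y,B)$, then $B$ minimizes $\ell(y,\cdot)$ on $[-B,B]$ by convexity, and hence $\ell(y,B)-\ell(y,t)\le\omega_B(y)$. The case $t<-B$ is symmetric. The functions $\omega_B\le L_0$ decrease to zero pointwise, so that $\E\omega_B(Y)\to0$. Finally, $R^*\le R_B^*\le R^*+\E\omega_B(Y)$. This proves (i).

For (ii), let $c_x$ be the conditional risk at $x$, which is convex. Then
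\[
\mathcal E_B(f)=\int c_x\bigl(T_Bf(x)\bigr)-\min_{|t|\le B}c_x(t)\,dP(x).
\]
Let $B<B'$ and $t=T_{B'}f(x)$, and let $t^*$ minimize $c_x$ on $[-B',B']$. Then $T_Bt^*$ minimizes $c_x$ on $[-B,B]$. The points $T_Bt$ and $T_Bt^*$ either coincide or both lie between $t^*$ and $t$, where $c_x$ is monotone. In both cases $c_x(T_Bt)-c_x(T_Bt^*)\le c_x(t)-c_x(t^*)$, which is the monotonicity. With (i) it follows that $\mathcal E_B(f)\le\mathcal E_{B'}(f)\le R(f)-R^*+\E\omega_{B'}(Y)$, and we let $B'\to\infty$.
\end{proof}

\begin{lem}\label{lem:anti}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered with $|\varepsilon_i|\le2$ and $\E\varepsilon_i^2\ge\frac34$. For $w\ne0$, the sum $\xi=\sum_iw_i\varepsilon_i$ satisfies
\[
\Prob\Bigl(\xi<-\frac{|w|}{14}\Bigr)\ge\frac1{144}.
\]
\end{lem}

\begin{proof}
Let $\sigma^2\coloneqq\E\xi^2\ge\frac34|w|^2$. From $\E\varepsilon_i^4\le\frac{16}3(\E\varepsilon_i^2)^2$ we get that $\E\xi^4\le9\sigma^4$, and H\"older's inequality gives $\E|\xi|\ge\sigma/3$. As $\xi$ is centered, its negative part $\xi_-$ satisfies
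\[
\frac\sigma6\le\E\xi_-\le\frac\sigma{12}+\sigma\,\Prob\Bigl(\xi_->\frac\sigma{12}\Bigr)^{1/2}.
\]
The assertion follows, since $\sigma/12\ge|w|/14$.
\end{proof}

\end{document}
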